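\documentclass[a4paper,10pt,onecolumn]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\ntr}{\operatorname{tr}}
\newcommand{\pty}{\operatorname{par}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Barren plateaus hide exponentially many exact traps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nemkov, Kiktenko and Fedorov showed, under three assumptions on the landscape, that barren plateaus contain approximate local minima at which a single loss term is optimized. They conjectured that exact local minima appear once logarithmically many terms are optimized. We prove the existence of exact minima, without assumptions on the landscape, in two settings. For any observable with polynomially many Pauli terms and almost every circuit of Clifford gates and more than $2n$ Pauli rotations on $n$ qubits, one term already suffices. Each term has exponentially many gorges that consist entirely of exact local minima. For the hardware-efficient ansatz on a ring we prove the conjectured logarithmic count, for every finite-range Hamiltonian acting on all qubits. At every depth $T$ from $Cn\log^3n$ to $2^{c\sqrt n}$, there are $2^{\Omega(n^2)}$ exact local minima with distinct output states at which all but $\bO(\log T)$ terms vanish.
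\end{abstract}
\maketitle

\section{Introduction}

Training a variational quantum algorithm (VQA)~\cite{Cerezo} can fail because the loss is exponentially flat almost everywhere, which is called a barren plateau (BP)~\cite{McClean,Larocca}. It can also fail because the optimizer reaches a poor local minimum (LM). Many initialization strategies address the first problem by starting in one of the rare regions with large gradients, so it matters what lies at the bottom of these regions.

Exact poor LM are known for specially constructed objectives~\cite{You,Huang,Ge}, and both global and local minimization are NP-hard in the worst case~\cite{Bittel,Koh}. For typical problems, the density of LM has been computed through Wishart random fields~\cite{AK,Anschuetz}. Most states are also approximate LM under local unitary perturbations~\cite{Chen}.

The closest work is that of Nemkov, Kiktenko and Fedorov~\cite{NKF}, who introduced \textit{siloed} LM. At such a point a few Pauli terms of the observable are optimized, and the others remain on their plateaus. The minima of one term form flat-bottomed gorges. Theorem~2 of Ref.~\cite{NKF} says that most points of a gorge are approximate LM of the full loss, meaning that they pass the first- and second-derivative tests. It makes three assumptions: the gorge has a coordinate description, the other terms keep their BP on it, and they still do so after one or two more angles are shifted. The assumptions are verified there for random global observables. Nemkov later showed, in statistical models of BPs, that the regions where two different terms are large hardly overlap~\cite{Nemkov25}. Neither result excludes descent at third or higher order. Exact LM that optimize $\bO(\log n)$ terms are conjectured in Sec.~III\,E of Ref.~\cite{NKF}, and to our knowledge the conjecture has remained open.

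We prove two unconditional results. Theorem~\ref{thm single} makes the single-term minima exact for almost all circuits, so in that setting the conjectured logarithm is not needed. Every point of the gorges we find is an LM, and each gorge is enclosed by a wall of inverse-polynomial height when the size and coefficients are polynomially bounded. Theorem~\ref{thm local} treats a fixed, geometrically local ansatz and an arbitrary finite-range Hamiltonian, with no randomness in the problem. It gives exact LM at which only logarithmically many terms are nonzero, starting at nearly linear depth.

Both proofs resemble error detection. We regard a small change of an angle as a Pauli error on a stabilizer state. If an optimized term detects the error, the loss rises at second order. If the remaining terms cannot be switched on by fewer than three detected errors, they cannot compensate. A typical single-term gorge leaves half of the angles undetected, which is too many for this argument, so Theorem~\ref{thm single} uses rare gorges with at most $2n$ flat directions. In a local circuit the gates near the output cannot all be detected, and we control them by light cones.

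\section{Clifford VQAs}

\subsection{Definitions}

Following Ref.~\cite{NKF}, a Clifford VQA has a circuit $U(\pmb\phi)$ made of constant Clifford gates and $m$ Pauli rotations with independent angles. Its loss is
\begin{equation}
L(\pmb\phi)=\langle0^n|U^\dagger(\pmb\phi)\,O\,U(\pmb\phi)|0^n\rangle=\sum_{j=1}^M L_j(\pmb\phi),\qquad O=\sum_{j=1}^Mc_jP_j ,
\end{equation}
where the $P_j$ are distinct non-identity Pauli strings and the $c_j$ are real and nonzero. At a \textit{Clifford point} all angles are multiples of $\pi/2$. A point $\pmb\phi_*$ is an \textit{exact LM} if $L\ge L(\pmb\phi_*)$ on a neighborhood of it.

Up to phase, a Pauli string is a vector in $\F^{2n}$, which we call its label. Sums of Pauli strings such as $P+G$ denote sums of labels whenever membership in a set of labels is at issue. The form $\omega(u,v)$ is $0$ if $u,v$ commute and $1$ otherwise. A rotation by $\pi/2$ about $v$ acts on labels as $\varrho_v(u)=u+\omega(u,v)v$. The symbol $\ntr$ is the normalized trace, and $|\pmb\delta|$ is the Euclidean norm.

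\subsection{Pauli paths}

Displace the angles of a Clifford point by $\pmb\delta$. Commuting all Clifford factors toward the input writes the output state as
\begin{equation}
V(\pmb\delta)|\psi\rangle,\qquad V(\pmb\delta)=\prod_a e^{-i\delta_aG_a/2}. \label{frame}
\end{equation}
Here later gates stand to the left, the $G_a$ are signed Pauli strings, and $\psi$ is a stabilizer state. Let $S$ be the space of labels of its stabilizers. For a set of gates $F$, let $G_F$ be the label $\sum_{a\in F}G_a$.

Conjugation by $e^{-i\delta G/2}$ fixes a string $P$ that commutes with $G$, and otherwise gives $\cos\delta\,P+i\sin\delta\,GP$. Repeating this expands $L$ into paths~\cite{Fourier}. A path starts at a term $P_j$ and runs toward the input. It \textit{branches} at the gates where it takes the sine. If these gates form the set $F$, the path contributes only when $P_j+G_F\in S$.

\section{Exact traps from a single term}

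\subsection{A criterion}

Take a Clifford point with $L_i=-|c_i|$. Call a gate \textit{fixed} if $G_a$ anticommutes with $P_i$, and \textit{null} otherwise. Split the angles accordingly into $(\pmb\theta,\pmb\varphi)$. The \textit{gorge} through the point is the torus obtained by keeping $\pmb\theta$ and letting $\pmb\varphi$ vary.

\begin{lemma}[Closed gorges]\label{lem gorge}
Suppose that $P_j+G_F+G_A\notin S$ for every $j$, every set $F$ of at most two fixed gates and every set $A$ of null gates, except when $j=i$ and $F=A=\emptyset$. Then $L_i=-|c_i|$ and $L_j=0$ for $j\ne i$ on the whole gorge. Moreover, for all $\pmb\varphi$,
\begin{equation}
L(\pmb\theta+\pmb\delta,\pmb\varphi)\ge-|c_i|+\frac{|c_i|}{3}|\pmb\delta|^2
\qquad\text{if}\quad|\pmb\delta|\le\frac{|c_i|}{m^{3/2}\|O\|}. \label{wall}
\end{equation}
\end{lemma}

Indeed, the unbranched path of $P_i$ contributes $-|c_i|\prod_{a\text{ fixed}}\cos\delta_a$. Every other contributing path contains at least three sines of fixed displacements. So for each $\pmb\varphi$ the second-order Taylor polynomial in $\pmb\delta$ is $-|c_i|+|c_i||\pmb\delta|^2/2$. Third partial derivatives of $L$ are bounded by $\|O\|$, so the remainder is at most $\|O\|m^{3/2}|\pmb\delta|^3/6$. This gives \eqref{wall}.

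We call a gorge with these conclusions \textit{closed}. All its points are exact LM. A continuous path from it to a lower loss must first climb by at least $|c_i|^3/(3m^3\|O\|^2)$.

\subsection{Almost all circuits}

Fix $m$ rotations about non-identity Pauli strings. Place independent uniformly random Clifford gates before, between and after them. Every Clifford VQA with $m$ parameters occurs in this ensemble. The ensemble has a BP, since stabilizer states form a 2-design and hence $\ex[L_j^2]=c_j^2/(2^n+1)$.

\begin{theorem}[Exact single-term minima]\label{thm single}
There is an absolute $c>0$ with the following property. Let $O$ be any observable with $M$ terms, and let $m>2n$. With probability $1-\bO(M^2m^22^{-cn})$ over the circuit, every term of $O$ has at least $1.1^n$ closed gorges. They are pairwise disjoint even when angles are taken modulo $\pi$.
\end{theorem}

We count modulo $\pi$ because shifts by $\pi$ produce many trivial copies of any point.

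To prove the theorem, fix $i$ and number the gates from the output. At $\pmb\phi=0$ the labels $G_a$ are independent and uniform among nonzero labels, and $S$ is uniform and independent of them. At a cost $m4^{-n}$ in probability, we take the $G_a$ uniform on all of $\F^{2n}$. The joint law is then the same at every Clifford point. This is because changing the point transforms each $G_a$ by a symplectic map depending only on $G_1,\dots,G_{a-1}$, and $S$ by one depending only on the generators.

A \textit{word} is an element of $\{0,1,*\}^{2n}\times\{0,1\}^{m-2n}$. It specifies the Clifford point with angle $\pi/2$ at the letters $1$ and angle $0$ elsewhere. Call it \textit{admissible} if, at this point, $G_a$ commutes with $P_i$ exactly at the stars. Call it \textit{successful} if in addition $P_i\in S$.

A successful word gives a gorge. If $L_i$ has the wrong sign, we add $\pi$ to one fixed angle, which changes no labels. Two admissible words first differ by a $0$ against a $1$, so their gorges are disjoint modulo $\pi$. Appendix~\ref{app words} shows that there are at least $\frac14(1.102)^n$ successful words, with probability $1-\bO(m^22^{-cn})$.

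We now bound how many of them violate the hypothesis of Lemma~\ref{lem gorge}. A given word is successful with probability $2^{-m}/(2^n+1)$. Condition on this event. If $F\cup A\ne\emptyset$, the label $P_j+G_F+G_A$ is uniform on an affine hyperplane, independently of $S$. It lies in $S$ with probability at most $2^{1-n}$. The same bound holds for $P_j$ itself when $j\neq i$. A successful word with $\nu$ stars therefore violates the hypothesis with probability at most $Mm^22^{\nu+1-n}$.

The sum of $2^{\nu-m}$ over all words is $4^n$. So the expected number of violating successful words is at most $2Mm^2$. By Markov's inequality, fewer than $1.1^n$ violate it, except with probability $2Mm^2\,1.1^{-n}$. For large $n$ at least $1.1^n$ successful words remain, and a union bound over $i$ completes the proof.

These minima can be far from optimal within the ansatz itself. For $m\ge11n^2$ the circuit prepares every stabilizer state with probability $1-2^{-\Omega(n^2)}$ (App.~\ref{app reflections}). For $O=\sum_qZ_q$, for example, the traps then have loss $-1$ and the global minimum is $-n$.

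\section{Exact traps in hardware-efficient circuits}

\subsection{Statement}

Consider the hardware-efficient ansatz~\cite{Kandala,McClean} on a ring of $n$ qubits,
\begin{equation}
U=U_1U_2\cdots U_T,\qquad
U_t=\Big[\bigotimes_qR_Z(\beta^t_q)R_X(\alpha^t_q)\Big]U_{CZ},\qquad
U_{CZ}=\prod_{q\in\mathbb Z_n}CZ_{q,q+1}. \label{hea}
\end{equation}
Layers are numbered from the output, and $m=2nT$. We picture the output at the top.

The \textit{hull} of a string or a binary vector is the shortest arc containing its support. We say that $O$ has \textit{range} $r$ if each term has a hull of at most $r$ sites, and each qubit is acted on by some term. A hull of a term is maximal if it is not strictly contained in the hull of another term. A \textit{block} is the sum of all terms with one given maximal hull. It has at most $4^r$ terms.

\begin{theorem}[Exact siloed minima for local Hamiltonians]\label{thm local}
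For every $r$ there are $C,c>0$ such that the following holds for all large $n$. Let $O$ have range $r$, and let $Cn\log^3n\le T\le2^{c\sqrt n}$. Then there are $k\le C\log m$ blocks $O_1,\dots,O_k$, numbers $\mu_i$ with
\begin{equation}
\max_{j\in O_i}|c_j|\le\mu_i\le\Big(\sum_{j\in O_i}c_j^2\Big)^{1/2}, \label{mu}
\end{equation}
and at least $2^{cn^2}$ exact LM with pairwise different output states. At each of them, $\langle O_i\rangle=-\mu_i$ for all $i$, and every term outside these blocks has expectation exactly zero.
\end{theorem}

Suppose each block is a single term, as in the Ising chain with arbitrary fields. Then $\mu_i$ is the absolute value of its coefficient. At polynomial depth, $\bO(\log n)$ terms are fully optimized and all others vanish, as conjectured in Ref.~\cite{NKF}. In general the conjecture has to be phrased with blocks. For $O=\sum_q(X_q+Y_q)$, a point that fully optimizes a term has derivative $\pm1$ in the last $R_Z$ angle on that qubit.

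When all $|c_j|$ are of order one, the traps have loss $-\Theta(\log m)$, while the ansatz reaches $-\Omega(n)$. To see the latter, take $\Omega(n)$ terms at mutual distances greater than $r$. The maximally mixed state on their joint optimal eigenspace has loss $-\sum|c_j|$, summed over these terms. It is a mixture of product states, and the last layer alone prepares any product state.

The minima are built from a \textit{cap}, formed by the layers $t<D$ with $D=\bO_r(\log m)$, and a Clifford \textit{bulk}, formed by the layers $t\ge D$. The cap converts each chosen block into one Pauli string times a positive operator. The bulk is chosen at random among those that make these strings stabilizers.

\subsection{Light cones in the bulk}

In the bulk set $\alpha^t_q=\pi/2$, $\beta^D_q=0$ and $\beta^{t+1}_q=s^t_q\pi/2$, where $s^t_q\in\F$ for $D\le t<T$. \textit{Slice} $t$ is the moment between the $R_X$ and $R_Z$ gates of layer $t$. Write a label at this slice as a pair of rows $(x^{t-1},x^t)$, so that its $X$-part is $x^{t-1}$ and its $Z$-part is $x^{t-1}+x^t$. Thus
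\begin{equation}
X_q=(e_q,e_q),\qquad Y_q=(e_q,0),\qquad Z_q=(0,e_q).
\end{equation}
The gate $R_X(\pi/2)$ adds the $Z$-part to the $X$-part, and $R_Z(\pi/2)$ does the reverse. The gate $U_{CZ}$ adds the $X$-parts of both neighbors to the $Z$-part. Hence labels move between slices by the reversible rule
\begin{equation}
x^{t+1}_q+x^{t-1}_q=x^t_{q-1}+x^t_{q+1}+s^t_q\,x^t_q . \label{wave}
\end{equation}
We identify labels at different slices by this rule. We use \eqref{frame} for the bulk alone, with all operators written at slice $D$. The generators of layer $t$ are $X_q$ and $Z_q$ at slice $t$, and $S=\{x^T=0\}$.

Suppose $x^t$ has hull $[p,p']$, and this arc contains the support of $x^{t-1}$. Induction on \eqref{wave} gives
\begin{equation}
\operatorname{hull}(x^{t+j})=[p-j,p'+j] \label{front}
\end{equation}
as long as the arc has fewer than $n/2$ sites. The same holds in the other direction of time. Such motion at maximal speed is familiar from dual-unitary circuits~\cite{BKP}. For a gate at site $q$ of layer $t$, it has two consequences within this range.
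\begin{itemize}
\item[(F1)] Row $t+j$ of its generator has hull $[q-j,q+j]$. Hence different gates fewer than $n/5$ layers apart have different labels.
\item[(F2)] At a slice $t'\le t$, its hull is centered at $q$. The radius is $t-t'$ for an $R_X$ gate and $\max(t-t'-1,0)$ for an $R_Z$ gate. If a later gate $b$ has $\omega(G_a,G_b)=1$, its site lies in the hull of $G_a$ at the slice of $b$. Adding radii shows that, at slice $D$, the hull of $G_b$ lies inside that of $G_a$.
\end{itemize}

Let $\pty(v)$ be the parity of the weight of $v$. It is a quadratic form, with $\pty(u+v)=\pty(u)+\pty(v)+\omega(u,v)$. Single-qubit gates preserve it at any angle. So does $U_{CZ}$, which maps each $X_q$ and $Z_q$ to an odd string. Parity is therefore constant along every path. Invariants of this kind are discussed in Ref.~\cite{GHZ}.

\subsection{The cap}

Take a block $O_i$ with hull $[p,p']$, and a parity $\kappa$. In $U_1^\dagger OU_1$, keep only the Pauli components of parity $\kappa$ and hull $[p-1,p'+1]$. By maximality they all come from $O_i$. Their sum has the form $Z_{p-1}\otimes h\otimes Z_{p'+1}$.

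Let $\mu_i$ be the maximum of $\ntr|h|$ over $\kappa$ and the angles of layer~1, and fix a maximizing parity $\kappa_i$. The upper bound in \eqref{mu} follows from $\ntr|h|\le(\ntr h^2)^{1/2}$. For the lower bound, take any term $c_jP_j$ of the block, and use Clifford angles to turn its end factors into $X$ or $Y$. For one parity $h$ then has a Pauli coefficient $\pm c_j$, and $\ntr|h|$ bounds every Pauli coefficient.

Let $\tilde O_i$ be the retained operator of parity $\kappa_i$, pulled back through layers $2,\dots,D-1$. It depends on the cap angles. For all their values it is supported in $J_i=[p-D+1,p'+D-1]$, and
\begin{equation}
\ntr|\tilde O_i|\le\mu_i . \label{trace bound}
\end{equation}

\begin{lemma}[Cap]\label{lem cap}
For a suitable $D=\bO_r(\log m)$, each block has a signed Pauli string $Q_i$ with the following properties. It has parity $\kappa_i$, hull $J_i$, and the factor $Z$ at both ends. For every set $\mathcal F$ of at most $m^2$ nonzero labels, the cap angles in $J_i$ can be chosen from a fixed list of $m^{\bO_r(1)}$ settings so that
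\begin{equation}
\tilde O_i=-K_iQ_i,\qquad K_i\ge0,\qquad [K_i,Q_i]=0,\qquad \ntr K_i=\mu_i,
\end{equation}
and $K_i$ has no Pauli component in $\mathcal F$.
\end{lemma}

The proof is in App.~\ref{app cap}. The last property is needed because $K_i$ can be singular.

\subsection{Choosing the bulk}

Set
\begin{equation}
\ell=\lfloor n/20\rfloor,\qquad\tau=\lceil\epsilon n\rceil,\qquad\tau'=\tau+\ell,\qquad k=\lceil C_0\log_2m\rceil .
\end{equation}
The absolute constants $\epsilon\le1/100$ and $C_0\ge2$ are fixed in App.~\ref{app bulk}. If $c$ is small enough, $T\le2^{c\sqrt n}$ implies $n/k\ge10(D+r)$.

Take $k$ sites spaced as evenly as possible, and for each take a block whose hull contains it. The arcs $J_i$ are disjoint. Consecutive left endpoints are at most $2n/k$ apart, and so are consecutive right endpoints. Let $\mathcal Q$ be the span of the labels $Q_i$ at slice $D$.

Call a gate \textit{deep} if its layer exceeds $\tau$. Call a label \textit{short} if at slice $\tau$ it is supported in an arc of $3\tau$ sites. This includes the zero label.

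\begin{lemma}[Bulk]\label{lem bulk}
Draw the bits $s^t_q$ independently and uniformly. The event $\mathcal E=\{\mathcal Q\subseteq S\}$ has probability at least $\frac124^{-nk}$. Conditioned on $\mathcal E$, the following hold with probability $1-\bO(1/m)$.
\begin{itemize}
\item[(a)] Every deep generator anticommutes with some $Q_i$.
\item[(b)] Let $R$ be short. Let $F$ be a set of at most two deep gates, other than the pair of gates on one qubit in layer $T$. If $R+G_F\in S$, then $R+G_F\in\mathcal Q$ and all gates of $F$ lie in layers at most $\tau'$.
\end{itemize}
\end{lemma}

The proof is in App.~\ref{app bulk}. Fix any bits satisfying $\mathcal E$, (a) and (b). Two further properties follow.
\begin{itemize}
\item[(c)] All bulk generators have different labels. For two gates in layers at most $\tau'$, or in the same layer, this is (F1). Otherwise apply (b), with $R=0$ if both gates are deep, and with $R$ the generator of the shallower gate if not.
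\item[(d)] No deep generator is supported in one $J_i$ at slice $D$. Such a generator would be short, so (b) puts it in a layer at most $\tau'$. By (F2) its radius is then at least $\tau-D>|J_i|$.
\end{itemize}

At the input, the $Q_i$ are independent signed $Z$-strings. Adding $\pi$ to suitable angles $\alpha^T_q$ therefore makes $Q_i|\psi\rangle=|\psi\rangle$ for all $i$, and changes no labels. Finally, choose the cap by Lemma~\ref{lem cap} with $\mathcal F=\{G_a+G_b:a\ne b\}$, and set the cap angles outside the $J_i$ to zero. There is no circularity, since $Q_i$ does not depend on $\mathcal F$. Call the resulting point $\pmb\phi_*$.

\subsection{Local minimality}

Let all angles vary near $\pmb\phi_*$, and define
\begin{equation}
f_i=\ntr\big[\tilde O_i\,VQ_iV^\dagger\big].
\end{equation}
This is the sum of those paths of $L$ that pass through the components retained for block $i$ and end at the stabilizer $Q_i$. We first show that
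\begin{equation}
L=\sum_if_i+\bO\big(|\pmb\delta_{\rm deep}|^3\big), \label{remainder}
\end{equation}
where $\pmb\delta_{\rm deep}$ collects the displacements of the deep gates. In this subsection the circuit is fixed, and $\bO$ and $o$ refer to $\pmb\phi\to\pmb\phi_*$.

Take a contributing path from $P_j$ whose deep branchings form a set $F$ with $|F|\le2$. Its label $R$ after the rotations of layer $\tau$ is short, because a support grows by at most one site on each side per layer. It ends at the nonzero label $g=R+G_F\in S$. A path that branches at both gates of a qubit in layer $T$ has the factor $Z$ there at slice $T$, so it does not end in $S$. Thus (b) applies. The label $g$ is a nonempty sum of strings $Q_i$, and the path already equals $g$ at slice $t=\tau'+1\le n/15$.

At that slice $g$ is supported within distance $t-1$ of the hull of $P_j$. So at slice $D$ it is supported within distance $2t$, and all the arcs $J_i$ involved lie in this region. Order them from left to right. Since $6t+r<n/2$, Eq.~\eqref{front} applies to $g$ and gives
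\begin{equation}
\operatorname{hull}(x^t)=[p_{\rm first}-t+1,\;p'_{\rm last}+t-1].
\end{equation}
Therefore the hull of $P_j$ contains $[p_{\rm first},p'_{\rm last}]$. By maximality, $g$ is a single $Q_i$ and $P_j$ belongs to $O_i$. The path must have grown at both ends in every layer up to slice $t$, and it has parity $\kappa_i$. Hence it is counted in $f_i$.

Every path outside the $f_i$ thus contains three sines of deep displacements, which proves \eqref{remainder}. At $\pmb\phi_*$ the same argument gives $\langle O_i\rangle=f_i=-\mu_i$, and shows that all other terms vanish.

It remains to bound $f_i$ from below. Let $\mathcal B$ be the set of bulk gates whose generators are supported in $J_i$. None of them is deep, by (d). By (F2), each commutes with every later gate outside $\mathcal B$. Hence $V=V_{\mathcal B}V'$, where $V'$ is the ordered product over the other gates. Write
\begin{equation}
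V_{\mathcal B}^\dagger\tilde O_iV_{\mathcal B}=-K\Sigma,\qquad A=V'Q_iV'^\dagger .
\end{equation}
Here $K$ is the absolute value of the left side, and $\Sigma$ is a Hermitian unitary commuting with $K$. Both are supported in $J_i$. We have $\ntr K\le\mu_i$ by \eqref{trace bound}, and $K\to K_i$ as $\pmb\phi\to\pmb\phi_*$.

Let $A^\perp$ be the sum of the Pauli components of $A$ that are not supported in $J_i$. Since $A^2=\Sigma^2=1$,
\begin{equation}
f_i+\mu_i\ \ge\ \ntr K-\ntr[K\Sigma A]\ =\ \tfrac12\ntr\big[K(A-\Sigma)^2\big]\ \ge\ \tfrac12\ntr\big[K(A^\perp)^2\big]. \label{leak}
\end{equation}
For the last step, note that $A\mapsto A^\perp$ is a Hilbert--Schmidt projection. It annihilates $\Sigma$ and commutes with multiplication by $K^{1/2}$.

Let $\Theta_i$ be the set of gates outside $\mathcal B$ whose generators anticommute with $Q_i$. If their displacements vanish, then $A=Q_i$ whatever the other displacements are. None of the strings $G_aQ_i$ with $a\in\Theta_i$ is supported in $J_i$, so
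\begin{equation}
A^\perp=-i\sum_{a\in\Theta_i}\delta_aG_aQ_i+o\big(|\pmb\delta_{\Theta_i}|\big).
\end{equation}
By (c) and the choice of $\mathcal F$, the trace $\ntr[K_iG_aG_b]$ equals $\mu_i$ for $a=b$ and zero otherwise. So \eqref{leak} gives $f_i+\mu_i\ge(\mu_i/2-o(1))|\pmb\delta_{\Theta_i}|^2$. By (a) and (d), every deep gate lies in some $\Theta_i$. Together with \eqref{remainder}, this yields
\begin{equation}
L(\pmb\phi)\ \ge\ L(\pmb\phi_*)+\tfrac13\big(\min_i\mu_i\big)\,|\pmb\delta_{\rm deep}|^2
\end{equation}
on a neighborhood of $\pmb\phi_*$ in all $m$ angles. Hence $\pmb\phi_*$ is an exact LM.

\subsection{Counting the traps}

Say that the node $(t,q)$ lies on the diagonal $u=t-q$. Solve \eqref{wave} downward from fixed data, varying only the bits in a region whose influence does not wrap around the ring. The values on diagonal $u$ depend only on the varying bits on diagonals smaller than $u$. Summing \eqref{wave} along diagonal $u+1$ shows that its value in row $t$ is
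\begin{equation}
\sum_{v\in\text{diagonal }u,\ \text{row}<t}s_v\,x_v\ +\ \text{a function of the bits on diagonals smaller than }u. \label{triangular}
\end{equation}

Suppose two bit patterns differ only in a square of $\ell$ sites and the last $\ell$ rows, and give the same $S$ at slice $D$. Let $u$ be the smallest diagonal on which they differ. Every $x\in S$ has $x^T=0$ under both patterns. By \eqref{triangular}, the sum of $x_v$ over the differing nodes of this diagonal must vanish.

Now take the element $(x^{T-1},x^T)=(e_q,0)$ of $S$ for the first pattern. Choose $q$ so that the right edge of its upward light cone passes through the highest of these nodes. The others lie outside the cone, so the sum is $1$ by \eqref{front}. This is a contradiction.

Each value of $S$ therefore has probability at most $2^{-\ell^2}$. By Lemma~\ref{lem bulk}, the patterns we use give at least $\frac14 2^{\ell^2}4^{-nk}$ values of $S$. The output state and the cap determine $S$, and there are only $m^{\bO_r(k)}=2^{\bO_r(n)}$ caps. Since $k=\bO(\sqrt n)$, there are $2^{\Omega(n^2)}$ different output states. This completes the proof of Theorem~\ref{thm local}.

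\section{Discussion}

In both settings, siloed minima persist to all orders, so access to higher derivatives does not reveal a way down. They also have curvature of the order of the coefficients in the fixed or deep directions. An initialization near one of them can show substantial gradients and still lead to a very poor solution.

The results have limits. Theorem~\ref{thm single} concerns almost all circuits and specially selected gorges. It does not assert that each approximate minimum of Ref.~\cite{NKF} is exact. Theorem~\ref{thm local} is proved for the ring ansatz \eqref{hea}. It does not cover higher dimensions or the brickwork layout simulated in Ref.~\cite{NKF}, where a generator need not spread in both directions, and it gives no bound on the height of the surrounding barrier. Neither theorem says how often a given optimizer reaches these traps. It also remains open whether a constant number of blocks suffices in a local circuit.

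\appendix

\section{The number of successful words}\label{app words}

We may assume $8m^2\le4^n$. Let $G_a$ and $S$ refer to $\pmb\phi=0$. Let $w_t(v)$ count the admissible prefixes of length $t$ that carry $P_i$ to the label $v$. Then $w_t(0)=0$, and
\begin{equation}
w_{t+1}(v)=\begin{cases}\lambda\, w_t(v),&\omega(v,G_{t+1})=0,\\ w_t(v)+w_t(v+G_{t+1}),&\omega(v,G_{t+1})=1,\end{cases}
\end{equation}
with $\lambda=1$ for $t<2n$ and $\lambda=0$ afterwards. Put $N_t=\sum_vw_t(v)$ and $\Xi_t=\sum_vw_t(v)^2$. For distinct nonzero $v$, the bits $\omega(v,G_{t+1})$ are fair and pairwise independent. Given $w_t$, therefore,
\begin{equation}
\ex N_{t+1}=(1+\tfrac\lambda2)N_t,\qquad \operatorname{Var}N_{t+1}\le\Xi_t,\qquad \ex\,\Xi_{t+1}\le(1+\tfrac\lambda2)\Xi_t+2\cdot4^{-n}N_t^2 . \label{moments}
\end{equation}

Let $t_0=\lfloor n/20\rfloor$. For $t<t_0$ we have $N_{t+1}=(1+f)N_t$, where $f\in[0,1]$ has conditional mean $1/2$. Since $1/(1+f)\le1-f/2$, we get $\ex[1/N_{t_0}]\le(3/4)^{t_0}$. Except with probability $\bO(2^{-n})$, the labels $P_i,G_1,\dots,G_{t_0}$ are linearly independent, and then $\Xi_{t_0}=N_{t_0}$.

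Condition on the first $t_0$ generators, assuming this equality and $N_{t_0}\ge2m$. Write $\bar N_t=\ex N_t$, $z_t=\ex N_t^2/\bar N_t^2$ and $y_t=\ex\,\Xi_t/\bar N_t^2$. By \eqref{moments}, $z_{t+1}\le z_t+y_t$ and $y_{t+1}\le y_t/(1+\lambda/2)+2\cdot4^{-n}z_t$. Induction gives
\begin{equation}
y_t\le1/\bar N_t+4t\,4^{-n},\qquad z_t\le1+t/N_{t_0}+4t^24^{-n}\le2 .
\end{equation}

The number of successful words is $N=\sum_{v\in S}w_m(v)$. A nonzero label lies in $S$ with probability $p=1/(2^n+1)$. Two distinct ones do so with probability $p/(2^{n-1}+1)\le2p^2$ if they commute, and never otherwise. The matrix $(-1)^{\omega(u,v)}$ has norm $2^n$, so
\begin{equation}
\ex[N^2\mid w_m]\le p\,\Xi_m+p^2\sum_{u,v}w_m(u)w_m(v)\big(1+(-1)^{\omega(u,v)}\big)\le p^2N_m^2+2p\,\Xi_m .
\end{equation}
Also $\ex N=p\bar N_m\ge p\,(3/2)^{2n-t_0}\ge\frac12(1.102)^n$. Hence
\begin{equation}
\frac{\operatorname{Var}N}{(\ex N)^2}\le z_m-1+\frac{2y_m}{p}=\bO\Big(\frac m{N_{t_0}}+m^22^{-n}+1.1^{-n}\Big).
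\end{equation}
Apply Chebyshev's inequality and average over the first $t_0$ generators. The excluded event $N_{t_0}<2m$ has probability at most $2m(3/4)^{t_0}$. We obtain $N\ge\frac14(1.102)^n$ with probability $1-\bO(m^22^{-cn})$.

\section{Random Clifford layers}

\subsection{Reflections}\label{app reflections}

For a set of sites $I$, let $\mathrm O(I)$ be the group of invertible linear maps of the labels on $I$ that preserve $\pty$. It contains the \textit{reflections} $\varrho_v$ with $v$ odd. We use two classical facts about quadratic forms with a nondegenerate polar form~\cite{Taylor}. By Witt's theorem, every injective linear map from a subspace that preserves $\pty$ extends to an element of $\mathrm O(I)$. In dimension at least six, that is for $|I|\ge3$, the reflections generate $\mathrm O(I)$.

We also need three elementary facts about $w$ sites.

\textit{Counting.} All Fourier sums of $(-1)^{\pty}$ have modulus $2^w$, as one checks on a single site. So an affine subspace of codimension $d$ contains
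\begin{equation}
2^{2w-d-1}\pm2^{w-1} \label{count}
\end{equation}
labels of either parity, where $\pm$ bounds the error.

\textit{Sweeping.} On three consecutive sites, reflections carry any label to one that is trivial on the leftmost site. Sweeping along an arc, $\bO(w)$ such reflections carry any odd label to a single site. An odd label on three sites has weight one or three. Consequently, a rotation about any odd string on the arc is a product of $\bO(w)$ elementary rotations. As elementary axes we may take two fixed Paulis on each site and one fixed weight-three string on each triple of consecutive sites. The same holds for reflections.

\textit{Gap.} In any unitary representation of $\mathrm O(I)$, put $p_v=(1-\varrho_v)/2$ and $H=\sum_vp_v$, summed over the $N$ odd labels. For large $w$, the nonzero eigenvalues of $H/N$ are at least $1/12$. We prove this by Knabe's method of squaring~\cite{Knabe}, which Baer and Haah used in proving constant gaps for random Clifford circuits~\cite{BH}.

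Each anticommuting pair of odd labels lies in a unique triple $l=\{u,v,u+v\}$ of odd labels, whose reflections generate $S_3$. The sum $H_l$ over the triple has eigenvalues in $\{0,\frac32,3\}$, so $H_l^2-H_l\ge H_l/2$. Commuting pairs contribute nonnegatively to $H^2$. By \eqref{count}, each $v$ lies in at least $N/6$ triples. Hence $H^2\ge\frac12\sum_lH_l\ge\frac N{12}H$, as claimed.

The same proof with all nonzero labels gives the gap $1/8$ for the symplectic group, which justifies the remark after Theorem~\ref{thm single}. In that ensemble, draw each angle uniformly from $\{0,\pi/2\}$. Each gate acts on the distribution of the stabilizer space as an orthogonal projection. It reduces the expected squared $\ell_2$ distance from uniform by a factor $7/8$ or better. There are at most $2^{n^2}$ stabilizer spaces, so all occur except with probability $4^{n^2}(7/8)^m$. In that case no nonzero label commutes with all generators. The generators then span $\F^{2n}$, and shifts by $\pi$ supply all signs.

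\subsection{Mixing}

\begin{lemma}\label{lem mix}
Let $n$ be large and $2\log_2n\le k\le n/10$. For some $B=\bO(nk^3)$, the following holds for $B$ steps of \eqref{wave} with uniform bits. Any linearly independent tuple of $j\le k+1$ labels is sent to each tuple of its $\mathrm O(\mathbb Z_n)$-orbit with probability between $\frac12$ and $\frac32$ times the uniform one.
\end{lemma}

We work with functions on the orbit. Let $\Pi_I$ be the average over $\mathrm O(I)$, and $\Pi=\Pi_{\mathbb Z_n}$. We glue overlapping averages, as is done for unitary designs~\cite{BHH,SHH}. For disjoint sets $I_1,I_2,I_3$ with $|I_2|=b\ge2k$, we claim
\begin{equation}
\|\Pi_{I_1\cup I_2}\Pi_{I_2\cup I_3}-\Pi_{I_1\cup I_2\cup I_3}\|=\bO(2^{j-b}). \label{glue}
\end{equation}

Restrict to one orbit of $\mathrm O(I_1\cup I_2\cup I_3)$. View the tuple, restricted to these sites, as a linear map, and divide out its kernel. By Witt's theorem it becomes a uniform injective map $\xi=(\xi_1,\xi_2,\xi_3)$ from a space of dimension at most $j$, with $\pty\circ\,\xi$ prescribed. Let $f$ be invariant under $\mathrm O(I_1\cup I_2)$ and $g$ under $\mathrm O(I_2\cup I_3)$, both with mean zero and variance one. We must bound $\ex[fg]$.

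Given the $\mathrm O(I_1\cup I_2)$-orbit, each nonzero value of $(\xi_1,\xi_2)$ is uniform among nonzero labels of its parity. So $\ker\xi_2\ne\ker(\xi_1,\xi_2)$ has conditional probability $\bO(2^j4^{-b})$. By Cauchy--Schwarz, this event contributes $\bO(2^{j/2-b})$ to $\ex|fg|$. The same holds with $\xi_3$ in place of $\xi_1$. Outside these two events $\xi_2$ is injective.

Condition on $\xi_2$ being injective, which shifts the means of $f$ and $g$ by $\bO(2^{j/2-b})$. By Witt's theorem, $f$ now depends only on $\xi_3$, and $g$ only on $\xi_1$. Given any $\xi_1,\xi_3$, count the allowed $\xi_2$ one basis vector at a time with \eqref{count}. The result is constant up to a factor $1+\bO(2^{j-b})$. So $\xi_1$ and $\xi_3$ are independent up to such a factor, and \eqref{glue} follows.

Cut the ring into consecutive arcs $I_1,I_2,\dots$ of between $2k$ and $4k$ sites. Put
\begin{equation}
\Pi'=\Pi_{I_1\cup I_2}\Pi_{I_3\cup I_4}\cdots,\qquad\Pi''=\Pi_{I_2\cup I_3}\Pi_{I_4\cup I_5}\cdots .
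\end{equation}
Merge the factors one at a time, using \eqref{glue} and its adjoint. This gives $\|\Pi'\Pi''-\Pi\|=\bO(n2^{-k})\le\frac12$.

One step of \eqref{wave} is $\prod_q\varrho_{Y_q}^{s_q}$ followed by a fixed map $\Lambda\in\mathrm O(\mathbb Z_n)$. We have $\Lambda Y_q=Z_q$ and $\Lambda^{-1}Y_q=Y_{q-1}Z_qY_{q+1}$. Up to unitaries on both sides, three averaged steps are thus a product of three orthogonal projections. These are the averages over the three abelian groups generated by the reflections in $\{Z_q\}$, in $\{Y_q\}$ and in $\{Y_{q-1}Z_qY_{q+1}\}$.

Suppose this product maps a unit vector $f$ with $\Pi f=0$ to a vector of squared norm $1-\gamma$. Each projection moves its input by at most $\sqrt\gamma$. So every element of the three groups moves $f$ by at most $6\sqrt\gamma$.

On each of the disjoint arcs in $\Pi'$, independently apply a uniform reflection with probability $\frac12$. Sweeping these arcs in parallel writes the result as a product of $\bO(k)$ elements of the three groups. It therefore moves $f$ by $\bO(k\sqrt\gamma)$. By the gap estimate, its average has norm at most $11/12$ on the kernel of $\Pi'$. Hence $\|f-\Pi'f\|=\bO(k\sqrt\gamma)$, and likewise for $\Pi''$. Since $\|\Pi'\Pi''f\|\le\frac12$, we get $\gamma=\Omega(k^{-2})$.

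After $B$ steps, every transition probability is therefore within $e^{-\Omega(B/k^2)}$ of uniform. The orbit has at most $4^{n(k+1)}$ elements, and the lemma follows.

\subsection{Spreading}

\begin{lemma}\label{lem spread}
Let $h'\le h\le n/10$. Run \eqref{wave} with uniform bits from a nonzero pair $(x^{-1},x^0)$ to $(x^{h-1},x^h)$. Fixed labels may be added at slices $h'$ and later. Take disjoint arcs of at most $n/10$ sites whose consecutive left endpoints around the ring are between $2$ and $\Delta$ apart, and likewise the right endpoints. Let $\lambda_i$ be an affine function of the final pair on arc $i$, in which $x^h_p$ has coefficient $1$ for each endpoint $p$. Then all $\lambda_i$ vanish with probability $\bO((3/4)^{h'/\Delta})$.
\end{lemma}

Call a node \textit{active} if its value is $1$. Row $0$ or row $1$ has an active node that does not depend on the bits, because $x^0=0$ implies $x^1=x^{-1}$. Place it at $q=0$. If $(t,q)$ is active, Eq.~\eqref{wave} at $(t+1,q)$ shows that one of $(t+1,q)$, $(t+1,q\pm1)$ and $(t+2,q)$ is active. This gives a chain of active nodes ending in row $h'-3$ or $h'-2$.

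Along the chain, each of $t-q$ and $t+q$ increases by $0$, $1$ or $2$ per step. One of them increases by at least $h'-4$ in total. By symmetry, it suffices to bound the probability that $u=t-q$ does so and all $\lambda_i$ vanish.

The chain stays on the diagonals $0\le u\le2h$. Fix all other bits, and reveal these diagonals in increasing order. Their influence does not wrap around the ring, and the added labels contribute only constants to the recurrence. So \eqref{triangular} applies.

Let the left endpoint of arc $i$ in row $h$ lie on diagonal $u_i+1$. If diagonal $u_i$ has an active node in rows $0,\dots,h-1$, revealing its bits makes $\lambda_i$ a fair coin. If diagonal $u_i-1$ has an active node in rows $0,\dots,h-2$, revealing its bits produces the first situation with probability at least $\frac12$. Call $i$ \textit{tested} as soon as either situation is known to hold. From that moment, $\lambda_i=0$ has conditional probability at most $\frac34$.

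Different $i$ use disjoint pairs of diagonals. So the probability that at least $N$ indices are tested and all give zero is at most $(3/4)^N$. The chain forces at least $(h'-4)/\Delta-1$ tests, which proves the lemma.

We use the following consequence. Start from fixed data at least $\ell$ slices above slice $t$, and add at most two fixed labels at fixed slices on the way. For any fixed row $y$,
\begin{equation}
\Pr\big(\text{the label is never zero, and }x^t=y\big)=\bO(2^{-c_1n}), \label{row}
\end{equation}
with an absolute $0<c_1\le1$. Indeed, the last $\ell$ steps contain a stretch of at least $\ell/3-1$ steps without additions. Condition on the bits before it, and apply Lemma~\ref{lem spread} to single sites spaced two or three apart.

\subsection{Proof of Lemma~\ref{lem bulk}}\label{app bulk}

Set $\epsilon=c_1/100$. For $C$ large enough, $T\ge Cn\log^3n$ leaves room for three disjoint \textit{windows} of $B$ steps below slice $\tau'$, with $B$ from Lemma~\ref{lem mix}.

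The $Q_i$ are independent and commute, and $S$ contains $k$ independent labels of any prescribed parities. By Witt's theorem, a fraction $p_0\ge4^{-nk}$ of the orbit of $(Q_1,\dots,Q_k)$ lies in $S^k$. All steps belong to $\mathrm O(\mathbb Z_n)$, so this fraction is the same at every slice and for all bits. Given all bits outside one window, $\mathcal E$ thus has probability between $p_0/2$ and $3p_0/2$. This proves the bound on $\Pr(\mathcal E)$. It also shows that
\begin{equation}
\Pr(\mathcal A\mid\mathcal E)\le3\Pr(\mathcal A) \label{three}
\end{equation}
for every event $\mathcal A$ that does not depend on the bits of some window.

\textit{Part (a).} Fix a deep gate $a$, and suppose first that some window lies below it. Condition on the bits $s^t$ with $t\ge\tau$. Apply Lemma~\ref{lem spread} upward from slice $\tau$ to slice $D$, with $\lambda_i=\omega(G_a,Q_i)$ and $\Delta=2n/k$. The endpoint condition holds because $Q_i$ ends in $Z$ on both sides. By \eqref{three}, $G_a$ commutes with all $Q_i$ with conditional probability $\bO((3/4)^{\epsilon k/4})$.

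Otherwise some window lies above $a$. Let $y$ be row $T$ of $G_a$, and $\mathbf1$ the all-ones row. By (F1), \eqref{row} and \eqref{three}, the event $y\in\{0,\mathbf1\}$ has conditional probability $\bO(2^{-c_1n})$. Given $\mathcal E$ and the bits outside the window, write $Q_i=(z_i,0)$ at slice $T$. Up to a factor $3$, the $z_i$ are uniform among linearly independent tuples with prescribed values $z_i\cdot\mathbf1$. If $y\notin\{0,\mathbf1\}$, all $\omega(G_a,Q_i)=y\cdot z_i$ vanish with probability $\bO(2^{-k})$.

For $C_0$ large enough, these bounds are $\bO(m^{-2})$. A union bound over $a$ gives (a).

\textit{Part (b).} Fix $F$, and fix $R$ as a label at slice $\tau$. Choose a window containing no gate of $F$. Split $F$ into the part $F_1$ above it and the part $F_2$ below it. The bits outside the window determine $v=R+G_{F_1}$ and $\mathcal Q$ at its top, and the coset $S+G_{F_2}$ at its bottom.

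Suppose $v\notin\mathcal Q$. Given the images of the $Q_i$, there are at least $2^{2n-k-2}$ possible images of $v$, by Witt's theorem and \eqref{count}. Lemma~\ref{lem mix} then bounds the conditional probability of $v\in S+G_{F_2}$ by $3\cdot2^{k+2-n}$.

Suppose $v\in\mathcal Q$. A violation of (b) on $\mathcal E$ then requires one of two events:
\begin{itemize}
\item[(i)] $F_2\ne\emptyset$ and $G_{F_2}\in S$;
\item[(ii)] $F_2=\emptyset$, $R+G_F\in\mathcal Q$, and $F$ has a gate in a layer beyond $\tau'$.
\end{itemize}
Neither depends on the window, so by \eqref{three} we may bound them without conditioning. Note first that $G_a=G_b$ has probability $\bO(2^{-c_1n})$ for $a\ne b$. This follows from (F1) if the gates are fewer than $\ell$ layers apart, and from \eqref{row} otherwise.

For (i), suppose the highest gate of $F_2$ is at least $\ell$ layers above layer $T$. Start from its generator, add the other generator if there is one, and apply \eqref{row} with $y=0$. If instead it is closer to layer $T$, then (F1) shows that row $T$ of each generator is nonzero and determines its layer and site. The two generators at one site of layer $t<T$ sum to an $R_Z$ generator of layer $t+1$, which is not in $S$. The pair with $t=T$ is excluded. So (i) has probability $\bO(2^{-c_1n})$.

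For (ii), fix $g\in\mathcal Q$ and the bits above slice $\tau$. Let $a$ be the deepest gate of $F$, at site $q$ of layer $t>\tau+\ell$. If $R=g$, the equation $R+G_F=g$ requires two equal generators, which we have already bounded. Otherwise run $R+g$ downward from slice $\tau$, adding the other generator of $F$ if there is one. The equation forces this label to stay nonzero and to equal $G_a$ at slice $t$, so $x^t=e_q$. By \eqref{row} and a sum over $g$, event (ii) has probability $\bO(2^{k-c_1n})$.

There are at most $n4^{3\tau}m^2$ pairs $(R,F)$, and $k$ and $\log m$ are $\bO(\sqrt n)$. Since $6\epsilon<c_1$, part (b) fails with conditional probability $2^{-\Omega(n)}$.

\section{Proof of Lemma~\ref{lem cap}}\label{app cap}

Give layer~1 its maximizing angles, and let $b=\lceil\log_2m\rceil+r+6$. In each layer $2\le t<D$, begin with the following background: $\alpha^t_q=\pi/2$ at the two sites $p-t+1$ and $p'+t-1$, and all other angles zero.

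Each such layer turns the two outermost factors $Z$ into $Y$, and creates new factors $Z$ one site further out. A factor $X$ or $Y$ remains of this type under $U_{CZ}$. The operator $h$ is only conjugated by powers of $U_{CZ}$, and $U_{CZ}^2=1$. So after layer $b$ the retained operator is $h'\otimes P$. Here $h'$ is a Hermitian operator of definite parity on $[p-1,p'+1]$ with $\ntr|h'|=\mu_i$. The Pauli string $P$ is non-identity on all remaining sites of $[p-b,p'+b]$.

Let $I=[p-b+2,p'+b-2]$. In the layers $t>b$, the background acts on operators from $I$ only through $U_{CZ}$. Referred to the present point, the trainable gates in $I$ are therefore rotations about $Z_q$ and, in alternate layers, about $X_q$ and $Z_{q-1}X_qZ_{q+1}$. By sweeping, we can insert here a rotation about any odd string on $I$, using $\bO(b)$ layers. We insert $\bO_r(1)$ such rotations, in two stages.

\textit{Removing the sign of $h'$.} Absorb a neighboring factor of $P$ into $h'$ if necessary, so that $h'$ is even. The map $\vartheta(A)=Y^{\otimes n}A^{\mathsf T}Y^{\otimes n}$ reverses products and multiplies each Pauli string by $(-1)^{\pty}$. Hence polynomials in $h'$ are even. In particular $a=\operatorname{sign}(h')$ is an even Hermitian unitary, where we set $\operatorname{sign}(0)=1$.

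Let $\sigma$ be the next factor of $P$, and let $\sigma'$ be a different Pauli matrix on the same site. The operator $a\otimes\sigma'$ is odd and anticommutes with $h'\otimes\sigma$. So $W=\exp(-i\frac\pi4a\otimes\sigma')$ satisfies
\begin{equation}
W^\dagger(h'\otimes\sigma)W=|h'|\otimes i\sigma'\sigma .
\end{equation}

This unitary acts on at most $r+4$ sites. The odd strings there, multiplied by $i$, form a basis of the Lie algebra of the compact group of unitaries with $\vartheta(W)W=1$. Products of one rotation about each of them cover a neighborhood of the identity in this group. Since $\|a\otimes\sigma'\|=1$, a root of $W$ of order depending only on $r$ lies in that neighborhood. Thus $W$ is exactly a product of $\bO_r(1)$ odd rotations.

The operator is now $KP'$. Here $K=|h'|$ acts on at most $r+3$ sites. The signed string $P'$ is trivial on those sites and non-identity on the rest of $[p-b,p'+b]$.

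\textit{Avoiding $\mathcal F$.} Transport $\mathcal F$ from slice $D$ to the present point through the Clifford background. Let $\Gamma$ be the set of non-identity Pauli components of $K$, so $|\Gamma|\le4^{r+3}$. Its elements are supported in $I$ and differ from the restriction $P'|_I$.

If some $\gamma\in\Gamma$ lies in $\mathcal F$, choose an odd label $v$ on $I$ with
\begin{equation}
\omega(v,P')=0,\qquad\omega(v,\gamma)=1,\qquad v\notin\Gamma+\mathcal F .
\end{equation}
By \eqref{count}, at least $2^{2|I|-3}-2^{|I|-1}>4^{r+3}m^2$ odd labels satisfy the first two conditions, so $v$ exists. Rotate by $\pi/2$ about $v$. This fixes $P'$ and $P'|_I$, and it moves $\gamma$. Every component that moves lands outside $\mathcal F$. After at most $4^{r+3}$ such steps, $\Gamma\cap\mathcal F=\emptyset$.

Both stages fit in $D=\bO_r(b)$ layers, with $D$ fixed in advance. Let $K_i$ and $-Q_i$ be the images of $K$ and $P'$ under the remaining background. Then $Q_i$ does not depend on $\mathcal F$, and it has the factor $Z$ at both ends of $J_i$. It occurs in $\tilde O_i=-K_iQ_i$ with coefficient $-\mu_i\ne0$, so its parity is $\kappa_i$. The only choices that depend on $\mathcal F$ are at most $4^{r+3}$ labels on $I$, which gives $m^{\bO_r(1)}$ settings.

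\end{document}
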